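\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf 1}

\title{Data Spaces of Stochastic Transport: Lower Bounds and\\ Sharp Exponents for Analytic Velocity Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dimension of the space needed to approximate the snapshots of a stochastic transport equation to accuracy $\epsilon$. For one Wiener process, no drift and $C^p$ initial data, Cui and He bounded this dimension by $o(\epsilon^{-2/p})$. We show that the optimal bound in their setting is $o(\epsilon^{-1/p})$, and that a drift or a second noise changes the answer. For real-analytic velocity fields on a torus of dimension $d\ge2$, the dimension for a single trajectory is almost surely of order $\epsilon^{-3/(2p)}$ for one noise field and a linearly independent drift, $\epsilon^{-2/p}/|\log\epsilon|$ for two linearly independent noise fields, and $\epsilon^{-2/p}$ for three or more. Under H\"ormander's bracket condition, $N$ trajectories give $N$ times this dimension, up to constants independent of $N$, until the order $\epsilon^{-d/p}$ is reached. The upper bounds hold for all initial data in the H\"older--Zygmund class of order $p$, and the lower bounds hold for a dense set of them. When several independent noise fields are parallel at every point, the lower bounds lose logarithmic factors.
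\end{abstract}

\section{Introduction}

Methods such as PDE-FIND~\cite{Rudy} and IDENT~\cite{Kang} learn a differential equation from snapshots of its solution. Such data show the action of the unknown operator only on the space that the snapshots span. He, Zhao and Zhong~\cite{HZZ} therefore measured the richness of a trajectory by the dimension of its \emph{data space}, the smallest linear space that approximates the snapshots to accuracy $\epsilon$. They obtained the bound $\mathcal O(|\log\epsilon|^2)$ for parabolic equations. For transport equations with $C^p$ data they obtained $o(\epsilon^{-2/p})$, and gave an example with the smaller exponent $1/(p+\frac12)$~\cite[Lemma 2.11, Remark 2.13]{HZZ}.

Cui and He~\cite{CH} took up this question for stochastic partial differential equations (SPDEs) in their analysis of Stoch-IDENT. For $du+c(x)\cdot\nabla u\circ dW=0$, their Proposition 3.4 provides a deterministic space of dimension $o(\epsilon^{-2/p})$ that approximates the solution in mean square. The exponent is the one in~\cite{HZZ}, and it does not depend on the space dimension.

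Related estimates appear in model reduction, where slow decay of Kolmogorov widths is a well-known feature of transport~\cite{OR,HPU}. For translation at constant speed, Arbes, Greif and Urban~\cite{AGU} related the widths to the Sobolev regularity of the data; their rate corresponds to dimension $\epsilon^{-1/p}$. Rim and Welper~\cite{RW} proved entropy bounds for transport with finitely many parameters. In spectral theory, the eigenvalues of integral operators on singular measures are known to reflect the dimension of the measure~\cite{Tr97,RT,KN}. This is the closest precedent for our exponents, because for constant velocity fields the correlation operator of the snapshots acts on the occupation measure of a Brownian path with drift.

However, these works do not determine how the noise affects the data space. The estimate in~\cite{CH} has no matching lower bound. It does not allow a drift, although the transport equation in the first experiment of~\cite{CH} has one. It also concerns the whole law of the solution, whereas an identification method sees finitely many trajectories.

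In this work, we consider the equation
\begin{equation}\label{spde}
du+b(x)\cdot\nabla u\,dt+\sum_{i=1}^m c_i(x)\cdot\nabla u\circ dW_i(t)=0,\qquad u(0)=u_0,
\end{equation}
on a $d$-dimensional torus. Let $D_N(\epsilon)$ be the data space dimension for $N$ independent trajectories, and let $D_\infty(\epsilon)$ be the mean square dimension used in~\cite{CH}. Our results are the following.
\begin{enumerate}
\item In the setting of~\cite{CH}, $D_\infty(\epsilon)=o(\epsilon^{-1/p})$, and no better rate holds on all of $C^p$ for any nonzero velocity field (Theorem~\ref{thm:old}). This is the elementary part of the paper.
\item For all real-analytic fields, not all zero, we find the optimal exponent of $D_1(\epsilon)$ on the H\"older--Zygmund class $\cC^p$. It is $1/p$, $3/(2p)$ or $2/p$ (Theorem~\ref{thm:one}). The number $3/2$ is the dimension of the Brownian graph~\cite{Taylor}. The bounds match up to constants, including a logarithm for two noise fields, unless several independent noise fields are everywhere parallel.
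\item If the fields also satisfy H\"ormander's condition, then, with the same exception, $D_N(\epsilon)$ has the order of $\min\{ND_1(\epsilon),\epsilon^{-d/p}\}$ uniformly in $1\le N\le\infty$ (Theorem~\ref{thm:many}). One scalar noise and a drift suffice for this in every dimension. Hence the bound of~\cite{CH} cannot be extended to equations with drift, even with a larger exponent independent of $d$.
\end{enumerate}
The lower bounds in the last two items hold almost surely, for all small $\epsilon$, and for a dense set of deterministic initial data in $\cC^p$.

Section~\ref{sec:frame} gives the definitions and an outline of the method. Section~\ref{sec:analysis} proves the three theorems, Section~\ref{sec:ex} presents examples, and Section~\ref{sec:concl} discusses what remains open. Two technical propositions are proved in the appendices.

\section{Data Space Framework}\label{sec:frame}

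\subsection{Mathematical formulation}

Let $\mathcal D=\R^d/\mathbb Z^d$, let $H=L^2(\mathcal D)$ with norm $\|\cdot\|$, and fix $T>0$. Let $W=(W_1,\dots,W_m)$ be a standard Wiener process with filtration $(\cF_t)$. The solution of~\eqref{spde} with continuous initial datum is $u(t)=u_0\circ\phi_t^{-1}$, where
\[
d\phi_t=b(\phi_t)\,dt+\sum_{i=1}^m c_i(\phi_t)\circ dW_i(t),\qquad \phi_0=\id .
\]
We lift $\phi_t$ to $\R^d$, so that $\phi_t-\id$ is periodic. For smooth fields we use three standard facts~\cite[Chapters 4 and 6]{Kunita}.
\begin{itemize}
\item[(F1)] For every $k$, the processes $\phi_t-\id$ and $\phi_t^{-1}-\id$ are continuous in $C^k$. The suprema of their norms over bounded time intervals have moments of all orders.
\item[(F2)] Each component of $\phi_t^{-1}$ satisfies the equation in~\eqref{spde}.
\item[(F3)] We have $\phi_{s+v}=\phi_{s,s+v}\circ\phi_s$, where $(\phi_{s,s+v})_{v\ge0}$ is the flow driven by $W(s+v)-W(s)$.
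\end{itemize}

Let $u^1,u^2,\dots$ be solutions with the same deterministic $u_0$, driven by independent copies of $W$. With $P_V$ the orthogonal projection onto $V\subset H$, define
\begin{align*}
\cE_N(n)^2&=\inf_{\dim V\le n}\frac1{NT}\sum_{i=1}^N\int_0^T\|u^i(t)-P_Vu^i(t)\|^2\,dt,\\
\cE_\infty(n)^2&=\inf_{\dim V\le n}\frac1T\,\E\int_0^T\|u(t)-P_Vu(t)\|^2\,dt .
\end{align*}
For finite $N$ the space is chosen after the trajectories are observed, and for $N=\infty$ it is deterministic. The \emph{data space dimension} is
\[
D_N(\epsilon)=\min\{n:\cE_N(n)\le\epsilon\},\qquad 1\le N\le\infty .
\]
In estimates of $D_N(\epsilon)$, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to all sufficiently small $\epsilon$. The constant and the threshold may depend on the equation, $T$, $p$, $u_0$ and the sequence of sample paths, but not on $N$. In the proofs, $C$ and $\kappa$ denote large and small positive constants that may change from line to line. At the dyadic level $j$ we always write $\lambda=2^j$ and $\delta=2^{-j}$.

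\subsection{Velocity fields and initial data}

\begin{assumption}[Analytic fields]\label{as:an}
The fields $b,c_1,\dots,c_m$ are real-analytic and not all zero.
\end{assumption}

Set
\[
r=\dim\spn\{c_1,\dots,c_m\},\quad q=\dim\spn\{b,c_1,\dots,c_m\},\quad \rho=\max_x\dim\spn\{c_1(x),\dots,c_m(x)\}.
\]
The first two spans are taken in the real vector space of vector fields, so $r$ may exceed $d$. After an orthogonal change of $W$ and deletion of zero fields, we may assume that $m=r$. For $\lambda\ge1$, define
\[
K(\lambda)=\begin{cases}
\lambda&\text{if } d=1\text{ or }q=1,\\
\lambda^{3/2}&\text{if } d\ge2,\ r=1,\ q=2,\\
\lambda^2/\log(e\lambda)&\text{if } d\ge2,\ r=2,\\
\lambda^2&\text{if } d\ge2,\ r\ge3.
\end{cases}
\]
The \emph{parallel case} is the case $d\ge2$, $r\ge2$, $\rho=1$. There we put $K_-(\lambda)=\lambda^2/\log^2(e\lambda)$, and in all other cases we put $K_-=K$. Both functions are nondecreasing, grow by a factor at most $4$ when $\lambda$ doubles, and are at most $\lambda^d$.

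For $p>0$, let $\cC^p=B^p_{\infty,\infty}(\mathcal D)$ be the H\"older--Zygmund space. It is the usual H\"older space if $p\notin\mathbb N$, and it contains $C^p$ if $p\in\mathbb N$. We use its description by approximation~\cite{Tr83}. For a fixed integer $k>p$, the norm of $u_0$ in $\cC^p$ is equivalent to the least $A$ such that, for every $\lambda\ge1$, some $g\in C^k$ satisfies
\begin{equation}\label{split}
\|u_0-g\|_\infty\le A\lambda^{-p},\qquad \|g\|_{C^k}\le A\lambda^{k-p}.
\end{equation}

No lower bound can hold for all $u_0$, since constants are stationary. As in work on generic regularity~\cite{FJ}, we perturb an arbitrary datum by a random series. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. For a dyadic cube $Q=x_Q+2^{-j}[0,1)^d$ in $\mathcal D$, let $\psi_Q(x)=\psi(2^j(x-x_Q))$. Let $\xi=(\xi_Q)$ be independent uniform variables on $[-1,1]$, independent of the Wiener processes, and set
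\begin{equation}\label{series}
f_j=\sum_{Q\text{ of side }2^{-j}}\xi_Q\psi_Q,\qquad \zeta=\sum_{j\ge1}2^{-jp}f_j .
\end{equation}
Since $\|f_j\|_{C^k}\le C_k2^{jk}$ for all $k\ge0$, we have $\|\zeta\|_{\cC^p}\le C$ for every $\xi$. We say that a property holds for \emph{typical} $u_0\in\cC^p$ if, for every $g\in\cC^p$ and every $\alpha\neq0$, it holds for $u_0=g+\alpha\zeta$ for almost every $\xi$. In particular, it then holds on a dense subset of $\cC^p$.

\subsection{Overview of the approach}

\noindent\textbf{Step 1. Cover the path of iterated integrals.} On a time interval of length $\delta$, the solution is, up to a negligible error, a function of finitely many iterated integrals of $(t,W)$. All of them except $W$ have size $\mathcal O(\delta)$. The dimension is thus bounded by the number of $\delta$-cubes that $W$ visits, summed over the intervals. This number has order $K(1/\delta)$, whether or not the fields commute.

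\smallskip
\noindent\textbf{Step 2. Count near returns of the characteristics.} Two snapshots of $f_j$ are nearly orthogonal unless many characteristics have returned to within $\mathcal O(\delta)$ of their earlier positions. An upper bound on these returns gives a lower bound on the dimension. Symmetrization and concentration transfer it from $f_j$ to the full initial datum.

\section{Dimension Analysis for Stochastic Transport}\label{sec:analysis}

\subsection{Two basic estimates}

Step 1 leads to the following result, which is proved in Appendix~\ref{app:up}.

\begin{proposition}\label{prop:up}
Let Assumption~\ref{as:an} hold and let $p>0$. There is a random variable $\Gamma\ge1$, determined by $W$, with $\E\Gamma^2<\infty$ and the following property. Almost surely, for all $u_0\in\cC^p$ and $j\ge1$, there is a space $V$ with $\dim V\le\Gamma K(\lambda)$ and
\[
\sup_{t\le T}\|u(t)-P_Vu(t)\|\le\Gamma\delta^p\|u_0\|_{\cC^p}.
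\]
The same error bound holds when $V$ is the space of trigonometric polynomials of degree at most $\lambda$.
\end{proposition}

For Step 2, write $[\phi]=\sup_x(|\phi(x)-x|+|D\phi(x)-\mathrm{Id}|)$. We call a $C^1$ diffeomorphism $\phi$ of $\mathcal D$ \emph{admissible} if $[\phi]\le1/8$. Fix a dyadic cube $B$ of diameter at most $1/4$, and consider only levels $j$ for which $\delta$ is at most the side of $B$. For admissible $\phi,\phi'$ and dyadic cubes $Q,Q'\subset B$ of side $\delta$, define
\begin{gather*}
M_{QQ'}=\langle\psi_Q\circ\phi^{-1},\psi_{Q'}\circ\phi'^{-1}\rangle,\qquad G_j(\phi,\phi')=(\tr M)^2,\\
Z_j(\phi,\phi')=\{x\in B:|\phi(x)-\phi'(x)|\le3\sqrt d\,\delta\}.
\end{gather*}
The kernel $G_j$ is positive semidefinite, being the square of such a kernel. Every entry of $M$ lies in $[0,C\delta^d]$. Every row has a bounded number of nonzero entries, because $\phi'^{-1}\phi(Q)$ has diameter at most $C\delta$. If $M_{QQ}\ne0$, then $\phi(Q)$ meets $\phi'(Q)$, which implies $Q\subset Z_j(\phi,\phi')$. Consequently,
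\begin{equation}\label{GZ}
\|M\|_{\rm HS}^2\le C\delta^d,\qquad G_j(\phi,\phi')\le C|Z_j(\phi,\phi')|^2\le C|Z_j(\phi,\phi')| ,
\end{equation}
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm and $|Z_j|$ is the Lebesgue measure of $Z_j$.

\begin{proposition}\label{prop:rank}
Let $\mu$ be a fixed measure on the admissible maps with total mass in $[a,1]$, where $a>0$, and suppose that $\iint G_j\,d\mu\,d\mu\le\Theta$. For $f\in H$, set
\[
e_n(f)^2=\inf_{\dim V\le n}\int\|(\mathrm{Id}-P_V)(f\circ\phi^{-1})\|^2\,d\mu(\phi).
\]
There are $\kappa,C>0$, depending only on $d$, $\psi$ and $B$, such that for all $g\in H$ and $\alpha\ne0$,
\[
\Pb_\xi\big(e_n(g+\alpha f_j)\le\kappa\sqrt a\,|\alpha|\big)\le\frac{C\delta^d}{a}\qquad\text{whenever}\quad n\le\frac{\kappa a^2}{\Theta+\delta^d}.
\]
\end{proposition}

\begin{proof}
Condition on the coefficients of the cubes outside $B$ and absorb their terms into $g$. We may then replace $f_j$ by $f_\xi=\sum_{Q\subset B}\xi_Q\psi_Q$.

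We first treat $f_\xi$ alone, by the standard comparison of trace and Hilbert--Schmidt norm (see, e.g., \cite{Alon}). Let $R=\int(f_\xi\circ\phi^{-1})\otimes(f_\xi\circ\phi^{-1})\,d\mu(\phi)$. The Jacobians of admissible maps are bounded below, so $\E_\xi\tr R\ge\kappa_1a$ for some $\kappa_1>0$. Independence and symmetry of the $\xi_Q$ give $\E_\xi(\xi^\top M\xi)^2\le(\tr M)^2+\|M\|_{\rm HS}^2$. By~\eqref{GZ},
\[
\E_\xi\|R\|_{\rm HS}^2=\iint\E_\xi(\xi^\top M\xi)^2\,d\mu\,d\mu\le\Theta+C\delta^d .
\]
Since $e_{2n}(f_\xi)^2\ge\tr R-\sqrt{2n}\,\|R\|_{\rm HS}$, we obtain $\E_\xi e_{2n}(f_\xi)^2\ge\kappa_1a/2$ in the stated range of $n$, provided that $\kappa$ is small.

Now let $F(\xi)=e_n(g+\alpha f_\xi)$. Adding two approximating spaces shows that
\[
F(\xi)+F(-\xi)\ge2|\alpha|\,e_{2n}(f_\xi).
\]
As $\xi$ and $-\xi$ have the same law, $\E_\xi F^2\ge\kappa_1a\alpha^2/2$. On the other hand,
\[
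|F(\xi)-F(\xi')|\le C|\alpha|\,\|f_\xi-f_{\xi'}\|\le C|\alpha|\delta^{d/2}|\xi-\xi'| .
\]
The uniform distribution on a product of copies of $[-1,1]$ satisfies the Poincar\'e inequality with constant $4/\pi^2$. Hence $\operatorname{Var}F\le C_1\alpha^2\delta^d$. If $C_1\delta^d\ge\kappa_1a/4$, the claim is trivial for large $C$. Otherwise $\E_\xi F\ge\frac12\sqrt{\kappa_1a}\,|\alpha|$, and Chebyshev's inequality gives the claim.
\end{proof}

We apply Proposition~\ref{prop:rank} to series such as~\eqref{series} by conditioning on all levels other than $j$. The failure probabilities are summable in $j$.

\subsection{One velocity field}

\begin{theorem}\label{thm:old}
Let $p\ge1$ be an integer and let $c\in C^p(\mathcal D;\R^d)$. Consider either $du+c\cdot\nabla u\circ dW=0$ with scalar $W$, or $\partial_tu+c\cdot\nabla u=0$.
\begin{enumerate}
\item For every $u_0\in C^p$, we have $D_\infty(\epsilon)=o(\epsilon^{-1/p})$.
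\item Suppose that $c\not\equiv0$. For every positive function $\vartheta$ with $\vartheta(\epsilon)\to0$ as $\epsilon\to0$, there is $u_0\in C^p$ with $\limsup_{\epsilon\to0}\epsilon^{1/p}D_\infty(\epsilon)/\vartheta(\epsilon)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi_w$ be the flow of $c$. Then $\phi_t=\Phi_{Y_t}$ with $Y_t=W(t)$ or $Y_t=t$. The law $\nu$ of $Y_t$ under $T^{-1}dt\otimes\Pb$ has a bounded density and sub-Gaussian tails, and it gives positive mass to every neighborhood of $0$.

\textbf{Part (1).} Let $k\in\{p,p+1\}$ and $f\in C^k$. The $k$-th derivative of $w\mapsto f\circ\Phi_{-w}$ is $((-c\cdot\nabla)^kf)\circ\Phi_{-w}$, which is bounded by $C\|f\|_{C^k}$. For $l\in\mathbb Z$, divide $[l,l+1)$ into $\lfloor n2^{-|l|}\rfloor$ equal cells. Use a Taylor polynomial of degree $k-1$ on each cell, and use the approximation $0$ if there are no cells. The Taylor coefficients span a space of dimension at most $3kn$, and the error on $[l,l+1)$ is at most $C\|f\|_{C^k}(2^{|l|}/n)^k$. Integrating its square against $\nu$, we find that the datum $f$ needs dimension at most $C+C(\|f\|_{C^k}/\epsilon)^{1/k}$.

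Apply this bound to a smooth $g$ with $k=p+1$ and to $u_0-g$ with $k=p$, and add the two spaces. This gives $\limsup_{\epsilon\to0}\epsilon^{1/p}D_\infty(\epsilon)\le C\|u_0-g\|_{C^p}^{1/p}$, which can be made arbitrarily small.

\textbf{Part (2).} Choose a small cube $B$ near a point where $c\neq0$, and a small $w_0>0$. For $|w|,|w'|\le w_0$, the map $\Phi_w$ is admissible and $|\Phi_w(x)-\Phi_{w'}(x)|\ge\kappa|w-w'|$ on $B$. Let $\mu$ be the image of $\nu|_{[-w_0,w_0]}$ under $w\mapsto\Phi_w$. By~\eqref{GZ}, $\iint G_j\,d\mu\,d\mu\le C\delta$.

Choose $j_1<j_2<\cdots$ so that $\epsilon_l=4^{-l}2^{-pj_l}$ satisfies $\vartheta(\epsilon_l)\le4^{-l/p}/l$. The series $u_0=\sum_l2^{-l}2^{-pj_l}f_{j_l}$ converges in $C^p$. By Proposition~\ref{prop:rank} and the Borel--Cantelli lemma, for almost every $\xi$ and all large $l$ we have $\cE_\infty(n)\ge\kappa2^{-l}2^{-pj_l}>\epsilon_l$ when $n\le\kappa2^{j_l}$. Therefore $D_\infty(\epsilon_l)\ge\kappa2^{j_l}\ge\kappa l\,\vartheta(\epsilon_l)\epsilon_l^{-1/p}$.
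\end{proof}

Thus the noise in~\cite[Proposition 3.4]{CH} does not change the exponent, because the solution only moves back and forth along one deterministic curve in $H$. The next subsections treat equations where this is no longer true.

\subsection{Data space spanned by one trajectory}

For $0<\eta\le1/8$, let
\[
\tau=T\wedge\inf\{t:[\phi_t]\ge\eta\}.
\]
By (F1), $\tau>0$ almost surely, and $\phi_t$ is admissible for $t<\tau$. The following bound on near returns is proved in Appendix~\ref{app:ret}.

\begin{proposition}\label{prop:ret}
Under Assumption~\ref{as:an}, there is an open dense set of points $x_0\in\mathcal D$ for which the following holds when $\eta$ is small enough. Let $B$ be a dyadic cube in the ball of radius $\eta$ about $x_0$, and let $I\subset(0,T)$ be a compact interval of positive length. There are sets $S_j\subset I$, depending measurably on $W$, such that almost surely on $\{\tau>\max I\}$ we have $|S_j|\ge|I|/4$ for all $j$ and
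\[
A:=\sup_jK_-(2^j)\int_{S_j}\!\int_{S_j}G_j(\phi_s,\phi_t)\,ds\,dt<\infty .
\]
\end{proposition}

\begin{theorem}\label{thm:one}
Let Assumption~\ref{as:an} hold and let $p>0$.
\begin{enumerate}
\item For every $u_0\in\cC^p$, almost surely $D_1(\epsilon)\lesssim K(\epsilon^{-1/p})$.
\item For typical $u_0\in\cC^p$, almost surely $D_1(\epsilon)\gtrsim K_-(\epsilon^{-1/p})$.
\end{enumerate}
In particular, outside the parallel case, typical data satisfy $D_1(\epsilon)\asymp K(\epsilon^{-1/p})$ almost surely.
\end{theorem}

\begin{proof}
Part (1) follows from Proposition~\ref{prop:up}, with the least $j$ such that $\Gamma\delta^p\|u_0\|_{\cC^p}\le\epsilon$.

For part (2), let $u_0=g+\alpha\zeta$ and fix $x_0$, $\eta$ and $B$ as in Proposition~\ref{prop:ret}. Fix a Wiener path for which $\tau>0$ and the conclusion of that proposition holds for all intervals in $(0,\tau)$ with rational endpoints. Choose one such interval $I$. Let $\mu$ be the image of $T^{-1}dt|_{S_j}$ under $t\mapsto\phi_t$. Then $\cE_1(n)\ge e_n(u_0)$, and Proposition~\ref{prop:rank} applies with $a=|I|/(4T)$ and $\Theta=A/(T^2K_-(\lambda))$. Recall that $\delta^d\le1/K_-(\lambda)$. By the Borel--Cantelli lemma, for almost every $\xi$ and all large $j$,
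\begin{equation}\label{low1}
\cE_1(n)\ge\kappa\delta^p\qquad\text{for }n\le\kappa K_-(\lambda),
\end{equation}
where $\kappa$ depends on $\alpha$ and on the path. Taking the largest $j$ with $\kappa\delta^p>\epsilon$ gives the lower bound. By Fubini's theorem, for almost every $\xi$ it holds for almost every path.
\end{proof}

Proposition~\ref{prop:up} is uniform in time. Theorem~\ref{thm:one} therefore remains true if every snapshot is required to lie within $\epsilon$ of $V$, which is the formulation in terms of Kolmogorov widths.

\subsection{Data space spanned by many trajectories}

\begin{assumption}[Bracket condition]\label{as:h}
The fields $b,c_1,\dots,c_m$ and their iterated Lie brackets span $\R^d$ at some point of $\mathcal D$.
\end{assumption}

The drift itself counts among the spanning fields, because the data are collected over a time interval.

\begin{theorem}\label{thm:many}
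Let Assumption~\ref{as:an} hold and let $p>0$.
\begin{enumerate}
\item For every $u_0\in\cC^p$, almost surely and uniformly in $1\le N\le\infty$,
\[
D_N(\epsilon)\lesssim\min\{NK(\epsilon^{-1/p}),\epsilon^{-d/p}\}.
\]
\item If Assumption~\ref{as:h} also holds, then for typical $u_0\in\cC^p$, almost surely and uniformly in $1\le N\le\infty$,
\[
D_N(\epsilon)\gtrsim\min\{NK_-(\epsilon^{-1/p}),\epsilon^{-d/p}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma_i$ be the variable of Proposition~\ref{prop:up} for the $i$-th path. By the law of large numbers, $\Gamma_*=\sup_NN^{-1}\sum_{i\le N}\Gamma_i^2$ is finite almost surely. The sum of the $N$ individual spaces has dimension at most $\Gamma_*NK(\lambda)$ and gives an error at most $\Gamma_*^{1/2}\delta^p\|u_0\|_{\cC^p}$. Trigonometric polynomials give an error of the same order with dimension $\mathcal O(\lambda^d)$, also for $N=\infty$. This proves part (1).

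For part (2), let $u_0=g+\alpha\zeta$ and abbreviate $K_-=K_-(\lambda)$. By Fubini's theorem, it suffices to prove the following for almost every choice of $\xi$ and of the paths. There is $\kappa>0$ such that, for all large $j$ and all $N$,
\begin{equation}\label{lowN}
\cE_N(n)\ge\kappa\delta^p\qquad\text{for }n\le\kappa\min\{NK_-,\lambda^d\}.
\end{equation}

\smallskip
\noindent\textbf{Step 1. Regular paths.} By analyticity, the bracket condition holds on an open dense set. Choose $x_0$ and $\eta$ as in Proposition~\ref{prop:ret} so that it holds on the ball of radius $3\eta$ about $x_0$. Some field is nonzero at $x_0$, so almost surely $\phi_t(x_0)$ is not constant on $[0,\tau)$. Indeed, constancy forces $c_i(x_0)=0$ for all $i$ through the quadratic variation, and then $b(x_0)=0$. Hence there are a compact interval $I\subset(0,T)$ of positive length and $0<\varrho\le\eta/4$ such that
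\[
\Omega_0=\{\tau>\max I,\ |\phi_t(x_0)-x_0|\ge4\varrho\text{ for all }t\in I\}
\]
has positive probability. Choose $B$ in the ball of radius $\varrho$ about $x_0$. Then choose $A_0$ so that $\Omega_1=\Omega_0\cap\{A\le A_0\}$ has positive probability. We call the paths in $\Omega_1$ \emph{regular}. For a regular path, $t\in I$ and $x\in B$, the point $\phi_t(x)$ lies in the compact annulus $\mathcal A=\{2\varrho\le|y-x_0|\le2\eta\}$.

\smallskip
\noindent\textbf{Step 2. The case $N=\infty$.} For $x\in B$, consider the probability measure $\nu_x=\int_0^\infty e^{-t}\Pb(\phi_t(x)\in\cdot)\,dt$ on $\mathcal D$. With $\mathcal L=b\cdot\nabla+\frac12\sum_i(c_i\cdot\nabla)^2$, the distribution $(1-\mathcal L^*)\nu_x$ is the point mass at $x$. It vanishes on the open set $O=\{\varrho<|y-x_0|<3\eta\}$, which contains $\mathcal A$.

H\"ormander's theorem~\cite[Theorem 1.1]{Hor} says that an operator $\sum_iX_i^2+X_0+a(x)$ with smooth coefficients is hypoelliptic wherever the vector fields $X_0,X_1,\dots$ and their brackets span $\R^d$. The operator $\mathcal L^*-1$ has this form with $X_i=c_i/\sqrt2$ and $X_0=-b+\sum_i(\operatorname{div}c_i)c_i$. At each point, these fields and their brackets have the same span as the original fields and their brackets. Thus every finite signed measure on $O$ that is annihilated by $1-\mathcal L^*$ has a smooth density.

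These measures form a Banach space under the total variation norm, and restriction of the density to $\mathcal A$ is a closed linear map into $C(\mathcal A)$. By the closed graph theorem, the density of $\nu_x$ on $\mathcal A$ is bounded uniformly in $x\in B$. Together with~\eqref{GZ}, this gives, for every admissible $\phi'$,
\begin{equation}\label{cross}
\E\Big[\one_{\Omega_1}\int_IG_j(\phi_t,\phi')\,dt\Big]\le Ce^T\int_B\nu_x\big\{y\in\mathcal A:|y-\phi'(x)|\le3\sqrt d\,\delta\big\}\,dx\le C\delta^d .
\end{equation}
Apply Proposition~\ref{prop:rank} to the image of $T^{-1}dt\otimes\Pb$ restricted to $I\times\Omega_1$, with $\Theta=C\delta^d$. The Borel--Cantelli lemma gives~\eqref{lowN} for $N=\infty$.

\smallskip
\noindent\textbf{Step 3. Selection of weakly overlapping paths.} List the regular paths in their order of appearance, and denote their flows by $\phi^1,\phi^2,\dots$. They are independent, with law $\Pb(\,\cdot\mid\Omega_1)$. Let $S_j^i$ be the corresponding sets from Proposition~\ref{prop:ret}, and put
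\[
h_{il}=\int_{S^i_j}\!\int_{S^l_j}G_j(\phi^i_s,\phi^l_t)\,dt\,ds .
\]
By the definition of $\Omega_1$ and by~\eqref{cross}, there is a constant $A_1$ such that
\[
h_{ii}\le A_1/K_-,\qquad \E[h_{il}\mid\text{regular paths }1,\dots,i-1]\le A_1\delta^d\quad(l<i).
\]
We claim that almost surely, for all large $j$ and all $N'\ge4$, there is $\mathcal I\subset\{1,\dots,N'\}$ with
\begin{equation}\label{select}
|\mathcal I|\ge N'/2,\qquad\sum_{i,l\in\mathcal I}h_{il}\le33A_1\big(N'/K_-+N'^2\delta^d\big).
\end{equation}
If $K_-=\lambda^d$, we take all indices, since positive semidefiniteness gives $h_{il}\le(h_{ii}h_{ll})^{1/2}\le A_1\delta^d$.

In every other case, $K_-\delta^d\le C/j$. Reject the index $i$ if $\sum_{l<i}h_{il}>16A_1(1/K_-+i\delta^d)$. By Markov's inequality, an index $i\le N'$ is rejected with probability at most $\frac1{16}\min\{1,N'K_-\delta^d\}$, conditionally on the earlier paths. Take a union bound over sets of $\lceil N'/2\rceil\ge2$ indices. The probability that at least half of the first $N'$ indices are rejected is at most
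\[
2^{N'}16^{-N'/2}(N'K_-\delta^d)^2\le C\,2^{-N'}N'^2j^{-2}.
\]
This is summable in $(N',j)$. Hence, almost surely for all large $j$ and all $N'\ge4$, the indices that are not rejected satisfy~\eqref{select}.

\smallskip
\noindent\textbf{Step 4. Finite $N$.} By the law of large numbers, there is a random power of two $N_0$ with the following property. For $N\ge N_0$, the number $N'$ of regular paths among the first $N$ is at least $\max\{4,\Pb(\Omega_1)N/2\}$. For such $N$, let $\mu$ be the sum over $i\in\mathcal I$ of the images of $(NT)^{-1}dt|_{S^i_j}$ under $t\mapsto\phi^i_t$. By~\eqref{select}, its mass is bounded below independently of $N$ and $j$, and we may take $\Theta=C(1/(NK_-)+\delta^d)$.

Put $L=8p+2d+4$. There are $\mathcal O(j)$ powers of two in $[N_0,\lambda^L]$, and $\sum_jj2^{-jd}<\infty$. Conditionally on the paths, Proposition~\ref{prop:rank} and the Borel--Cantelli lemma give~\eqref{lowN} for all these $N$.

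For larger $N$, let $R_N=(NT)^{-1}\sum_{i\le N}\int_0^Tu^i(t)\otimes u^i(t)\,dt$, and let $R_\infty$ be its mean over the paths. Since $\|u^i(t)\|\le\|u_0\|_\infty$, both $|\tr(R_N-R_\infty)|$ and $\|R_N-R_\infty\|_{\rm HS}$ have second moment $\mathcal O(1/N)$. Along powers of two, they are therefore almost surely $\mathcal O(N^{-1/4})$. For such $N>\lambda^L$ and for $n\le\lambda^d$,
\[
|\cE_N(n)^2-\cE_\infty(n)^2|\le|\tr(R_N-R_\infty)|+\sqrt n\,\|R_N-R_\infty\|_{\rm HS}\le C\delta^{2p+1}.
\]
So~\eqref{lowN} follows from Step 2 for these $N$.

Finally, $N\cE_N(n)^2$ is nondecreasing in $N$. After decreasing $\kappa$, this extends~\eqref{lowN} from powers of two to all $N\ge N_0$. Together with~\eqref{low1}, it also covers $N<N_0$.
\end{proof}

\section{Examples}\label{sec:ex}

The orders below hold almost surely for typical $u_0\in\cC^p$.

\begin{example}[One noise in any dimension]\rm
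Let $d\ge2$, $m=1$, $c_1=e_1$ and $b=\sum_{l=2}^d\sin(2\pi(l-1)x_1)\,e_l$. Both fields are divergence free. Repeated brackets with $c_1$ give the fields $\partial_1^kb$, $k\ge0$. At each point these span $e_2,\dots,e_d$, because the sine functions are analytic and linearly independent. Theorem~\ref{thm:many} yields
\[
D_N(\epsilon)\asymp\min\{N\epsilon^{-3/(2p)},\epsilon^{-d/p}\}.
\]
The number of trajectories needed to reach the order of $D_\infty(\epsilon)$ is thus of order $\epsilon^{-(d-3/2)/p}$. For an integer $p$ and any $p'>p$, the inclusion $\cC^{p'}\subset C^p$ provides $C^p$ data with $D_\infty(\epsilon)\asymp\epsilon^{-d/p'}$. So the bound $o(\epsilon^{-2/p})$ fails for this equation when $d\ge3$.
\end{example}

\begin{example}[Two and three noises in the plane]\rm
Let $d=2$, $b=0$, $c_1=e_1$ and $c_2=e_2$. Then
\[
D_N(\epsilon)\asymp\epsilon^{-2/p}\min\{N/|\log\epsilon|,1\}.
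\]
If we add a third noise with $c_3=\sin(2\pi x_2)\,e_1$, then $r=3$ and $\rho=2$. A single trajectory now has $D_1(\epsilon)\asymp\epsilon^{-2/p}$, although $c_3$ adds no new direction at any point.
\end{example}

\section{Conclusion}\label{sec:concl}

The hyperbolic estimate of~\cite{CH} can be improved from $o(\epsilon^{-2/p})$ to $o(\epsilon^{-1/p})$ and no further. Its agreement with the deterministic exponent is due to the presence of only one velocity field. For analytic fields and typical data in dimension $d\ge2$, the exponent for one trajectory is fixed by the geometry of the driving path. Under the bracket condition, the exponent for the whole law is fixed by the space dimension.

Two questions remain open. In the parallel case we determine the exponent of $D_1$, but our bounds differ by a factor $|\log\epsilon|$ when $r=2$ and by $|\log\epsilon|^2$ when $r\ge3$. For several fields that do not satisfy the bracket condition, we do not determine the exponent of $D_\infty$ in general.

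\appendix
\section{Proof of Proposition~\ref{prop:up}}\label{app:up}

Fix an integer $k>p$. Composition with $\phi_t^{-1}$ preserves the supremum norm. By~\eqref{split}, it therefore suffices to take a datum $u_0$ with $\|u_0\|_{C^k}\le1$ and to achieve the error $\Gamma\delta^k$. By (F1), there is a variable $\Gamma_0$ with all moments, not depending on $u_0$, such that
\[
\sup_{t\le T}\|u(t)\|_{C^k}\le\Gamma_0 .
\]
Fourier truncation now gives the statement on trigonometric polynomials, and with it the case $d=1$.

If $q=1$, then $\phi_t=\Phi_{Y_t}$, where $\Phi$ is the flow of one field and $Y_t$ is a linear combination of $t$ and the $W_i(t)$. Cover the range of $Y$ by at most $(2+2\sup_{t\le T}|Y_t|)\lambda$ intervals of length $\delta$. Taylor polynomials on these intervals, as in the proof of Theorem~\ref{thm:old}, give the result. It remains to treat $d\ge2$ and $q\ge2$, in which case $r\ge1$.

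\smallskip
\noindent\textbf{Step 1. Expansion of the inverse flow.} We use the stochastic Taylor expansion (see~\cite{KP}). Put $W_0(t)=t$, $L_i=-c_i\cdot\nabla$ for $i\ge1$, and $L_0=-b\cdot\nabla+\frac12\sum_{i\ge1}L_i^2$. By (F2), in It\^o form,
\[
\phi_v^{-1}=\id+\sum_{i=0}^r\int_0^vL_i\phi_t^{-1}\,dW_i(t).
\]
For a word $w=(i_1,\dots,i_l)$ in $\{0,\dots,r\}$, let
\[
J_w(v)=\int_{0<t_1<\dots<t_l<v}dW_{i_1}(t_1)\cdots dW_{i_l}(t_l),\qquad g_w=L_{i_l}\cdots L_{i_1}\id .
\]
The functions $g_w$ are smooth and periodic. Iterating the equation gives
\[
\phi_v^{-1}=\id+\sum_{1\le|w|\le2k+3}J_w(v)g_w+\mathcal R(v).
\]
Here $\mathcal R$ is a finite sum of $(2k+4)$-fold iterated integrals with integrands $L_{i_{2k+4}}\cdots L_{i_1}\phi_{t_1}^{-1}$. Apply (F1) and the Burkholder--Davis--Gundy inequality in a Hilbert Sobolev space embedded in $C^0$. Each integration gains a factor $C\delta^{1/2}$, so $\sup_{v\le\delta}\|\mathcal R(v)\|_\infty$ has norm at most $C\delta^{k+2}$ in $L^4(\Omega)$.

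By (F3), the same expansion holds for $\phi_{s,s+v}^{-1}$ for each $s\in\delta\mathbb Z\cap[0,T)$. Its integrals $J_w^s$ and remainder $\mathcal R^s$ are built from the increments of $W$ after time $s$. There are $\mathcal O(\lambda)$ values of $s$, and hence
\[
\Gamma_1=\sum_{j\ge1}\delta^{-k}\sum_s\sup_{v\le\delta}\|\mathcal R^s(v)\|_\infty\in L^4(\Omega).
\]

\smallskip
\noindent\textbf{Step 2. Construction of the space.} For $z=(z_w)_{1\le|w|\le2k+3}$, define
\[
F_s(z)(x)=u\Big(s,x+\sum_wz_wg_w(x)\Big).
\]
Since $u(s+v)=u(s)\circ\phi_{s,s+v}^{-1}$, we have $\|u(s+v)-F_s(J^s(v))\|_\infty\le C\Gamma_0\Gamma_1\delta^k$ for $v\le\delta$. The derivatives of $F_s$ of order $k$ in $z$ are bounded by $C\Gamma_0$, uniformly in $x$ and $z$.

Divide the $z$-space into grid cubes of side $\delta$, and let $n_s$ be the number of cubes visited by $J^s(v)$ for $v\le\delta$. On each visited cube, replace $F_s$ by its Taylor polynomial of degree $k-1$ at the center. Let $V$ be the span of all the Taylor coefficients, which are functions of $x$. Then
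\begin{equation}\label{dimV}
\dim V\le C\sum_sn_s,\qquad\sup_{t\le T}\|u(t)-P_Vu(t)\|\le C\Gamma_0(1+\Gamma_1)\delta^k .
\end{equation}

\smallskip
\noindent\textbf{Step 3. Counting the cubes.} Let $n^W$ be the number of grid cubes of side $\delta$ in $\R^r$ visited by $W$ up to time $\delta$. Then
\[
n_0\le n^W\prod_{w\ne(1),\dots,(r)}\Big(2+2\delta^{-1}\sup_{v\le\delta}|J_w(v)|\Big).
\]
Each word in the product is $(0)$ or has length at least two. All moments of the product are therefore bounded uniformly in $j$.

By scaling, $n^W$ has the law of the number of unit cubes visited up to time $\lambda$. For any starting point, this number is at most the volume of the $\sqrt r$-neighborhood of the path. The expected volume is $\mathcal O(\lambda^{1/2})$ for $r=1$. By Spitzer~\cite{Spitzer}, it is $\mathcal O(\lambda/\log(e\lambda))$ for $r=2$ and $\mathcal O(\lambda)$ for $r\ge3$. In each case it is at most $CK(\lambda)/\lambda$. For higher moments we use Kac's argument: expand the power as a sum over tuples of cubes, order their hitting times, and apply the strong Markov property. This gives $\E(n^W)^l\le l!\,(CK(\lambda)/\lambda)^l$. By H\"older's inequality, $\|n_0\|_{L^2(\Omega)}\le CK(\lambda)/\lambda$.

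For fixed $j$, the variables $n_s$ are independent and identically distributed. So $X_j=K(\lambda)^{-1}\sum_sn_s$ has bounded mean and variance $\mathcal O(2^{-j})$. It follows that
\[
\Gamma_2=\sup_jX_j\le C+\sum_j|X_j-\E X_j|\in L^2(\Omega).
\]
By~\eqref{dimV}, the variable $\Gamma=C(1+\Gamma_2+\Gamma_0(1+\Gamma_1))$ has the required properties.\qed

\section{Proof of Proposition~\ref{prop:ret}}\label{app:ret}

\subsection{Preliminary lemmas}

The first lemma is a standard type of density bound. The coordinates in it need not form a Markov process, so we include a proof by Levi's method of freezing coefficients.

\begin{lemma}\label{lem:dens}
Let $d\Xi=\mathsf b(\Xi)\,dt+\Sigma(\Xi)\,dW$ in a Euclidean space, where $\mathsf b$, $\Sigma$ and their derivatives up to order two are bounded. Let $\pi$ be the projection onto $k$ of the coordinates, and suppose that $\mathsf A=\pi\Sigma\Sigma^\top\pi^\top\ge\kappa_0\mathrm{Id}$ everywhere, with $\kappa_0>0$. Then
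\[
\Pb(\pi\Xi_t\in E)\le Ct^{-k/2}|E|
\]
for $0<t\le T$ and Borel sets $E\subset\R^k$. The constant depends only on $T$, $\kappa_0$, the dimensions and the bounds on the coefficients.
\end{lemma}

\begin{proof}
Let $\gamma_S$ be the centered Gaussian density with covariance $S$, where a scalar $S$ stands for $S\,\mathrm{Id}$. Fix $h\in(0,1)$ and set $m(s)=\sup_y\E\gamma_{\kappa_0h}(y-\pi\Xi_s)$. This function is bounded. For fixed $t$ and $y$, put $v=t-s+h$ and
\[
F(s,z)=\gamma_{v\mathsf A(z)}(y-\pi z).
\]
Let $\mathcal G$ be the generator of $\Xi$. In $\mathcal GF$, the term in which both derivatives fall on the argument $y-\pi z$ cancels $\partial_sF$. Every other term contains at most one derivative of that argument. Derivatives that fall on $\mathsf A(z)$ only produce polynomial factors in $(y-\pi z)/\sqrt v$. Hence, for some constant $\Lambda\ge\kappa_0$,
\[
|(\partial_s+\mathcal G)F|\le Cv^{-1/2}\gamma_{\Lambda v}(y-\pi z).
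\]
We have $\gamma_{\kappa_0h}\le C\gamma_{h\mathsf A(z)}$. Since $\gamma_{\Lambda v}$ is the convolution of $\gamma_{\kappa_0h}$ with a probability measure, we also have $\E\gamma_{\Lambda v}(y-\pi\Xi_s)\le\min\{m(s),C(t-s)^{-k/2}\}$. Apply It\^o's formula, and use the second term of this minimum for $s\le t/2$. This gives
\[
m(t)\le Ct^{-k/2}+C\int_{t/2}^t(t-s)^{-1/2}m(s)\,ds .
\]
The finite number $m_*=\sup_{t\le T}e^{-Lt}t^{k/2}m(t)$ therefore satisfies $m_*\le C+CL^{-1/2}m_*$ for every $L>0$. Choosing $L$ large gives $m(t)\le Ct^{-k/2}$ independently of $h$. Let $h\to0$.
\end{proof}

Let $\sigma(x)$ be the $d\times r$ matrix with columns $c_i(x)$. The next lemma shows that noise fields which are linearly independent, but dependent at each point, act on nearby points with higher rank.

\begin{lemma}\label{lem:jet}
Let Assumption~\ref{as:an} hold and suppose that $r>\rho$. There is an index $l$ such that the $2d\times r$ matrix obtained by stacking $\sigma(x)$ and $\partial_l\sigma(x)$ has rank at least $\rho+1$ on an open dense set.
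\end{lemma}

\begin{proof}
By analyticity, it suffices to find one point and one index. Suppose that there are none. On a ball where $\sigma$ has rank $\rho$, let $P(x)\ne0$ be the orthogonal projection onto $\ker\sigma(x)$. It is smooth in $x$, and our supposition means that $(\partial_l\sigma)P=0$ for all $l$. Differentiating $\sigma P=0$ gives $\sigma\,\partial_lP=0$, so $\partial_lP=P\,\partial_lP$. By symmetry, $\partial_lP=P(\partial_lP)P$, and this vanishes because $P^2=P$. Thus $P$ is constant. A nontrivial linear combination of $c_1,\dots,c_r$ then vanishes on the ball, and hence on $\mathcal D$. This is a contradiction.
\end{proof}

We now specify $x_0$. If $r=0$, we require $b(x_0)\ne0$. If $r\ge1$, we require that $\sigma(x_0)$ have rank $\rho$, and, if $r>\rho$, that $x_0$ lie in the set of Lemma~\ref{lem:jet}. If $r=1$ and $q=2$, we impose one further condition.
\begin{itemize}
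\item[(a)] If $b$ and $c_1$ are linearly independent at some point, we require this at $x_0$.
\item[(b)] Otherwise $b=a(x)c_1$ wherever $c_1\neq0$, and we require $\nabla a(x_0)\ne0$.
\end{itemize}
In case (b), the function $a$ is not constant on any open set, since that would force $q=1$ by analyticity. All these conditions therefore hold on an open dense set.

\begin{lemma}\label{lem:coll}
Let $x_0$ be as above, let $\eta$ be small, and let $B$ be as in Proposition~\ref{prop:ret}. Suppose that $d\ge2$ and $q\ge2$. For $0\le s<t\le T$, put $v=t-s$ and $\theta=\delta/\sqrt v$. Then
\[
\E[G_j(\phi_s,\phi_t)\one_{t<\tau}\mid\cF_s]\le C\beta_j(v),\qquad
\beta_j(v)=\begin{cases}
\min\{\theta,\delta^2v^{-3/2}\}&\text{if }r=1,\\
\min\{1,\theta^2\}&\text{if }r=\rho=2,\\
\min\{1,\theta^{5/2}\}&\text{if }r\ge3,\ \rho\ge2,\\
j\min\{1,\theta^2\}&\text{in the parallel case.}
\end{cases}
\]
\end{lemma}

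\begin{proof}
Write $Z=Z_j(\phi_s,\phi_t)$. By~\eqref{GZ}, it suffices to estimate $|Z|^2$. For $x\in B$, the characteristic $\phi_\cdot(x)$ stays within $2\eta$ of $x_0$ until time $\tau$.

\smallskip
\noindent\textbf{The case $r=1$.} Choose smooth coordinates $y$ near $x_0$ in which $c_1$ becomes $e_1$, and put $\tilde b=(Dy)b$. For $t<\tau$, the Stratonovich chain rule gives
\begin{equation}\label{box}
y(\phi_t(x))-y(\phi_s(x))=(W_1(t)-W_1(s))e_1+\int_s^t\tilde b(\phi_{t'}(x))\,dt' .
\end{equation}
The left side is $\mathcal O(\delta)$ for $x\in Z$. So $Z$ is empty unless $|W_1(t)-W_1(s)|\le C(\delta+v)$, an event of conditional probability at most $C(\delta+v)/\sqrt v$.

In case (a), some component $\tilde b_l$ with $l\ge2$ is bounded away from zero near $x_0$, so $Z$ is empty unless $v\le C\delta$. In case (b), we have $\tilde b=ae_1$ and $\partial_la(x_0)\ne0$ for some $l$. Since $[\phi_{t'}]\le\eta$, the first component of~\eqref{box} is monotone in $x_l$ on $B$, with derivative at least $\kappa v$ in absolute value. In both cases $|Z|\le C\min\{1,\delta/v\}$. Multiplying the square of this bound by the above probability gives $C\beta_j(v)$.

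\smallskip
\noindent\textbf{The case $r\ge2$.} Select $\rho$ independent rows of $\sigma(x_0)$. They remain uniformly independent near $x_0$. We localize the equation for $X_t=\phi_t(x)$ by composing its It\^o coefficients with a smooth map into the ball of radius $4\eta$ about $x_0$. This map is chosen to have bounded derivatives and to be the identity on the ball of radius $3\eta$. The modified equation satisfies the hypotheses of Lemma~\ref{lem:dens} for the selected coordinates. On $\{s<\tau\}$, its solution started from $X_s$ at time $s$ agrees with $X$ until $\tau$. Hence
\begin{equation}\label{onept}
\Pb(x\in Z,\ t<\tau\mid\cF_s)\le C\theta^\rho .
\end{equation}
Since $|Z|^2\le|Z|\le1$, this proves the lemma when $r=\rho$.

Suppose that $r>\rho$, and take $l$ from Lemma~\ref{lem:jet}. For distinct points $x$ and $x+he_l$ of $B$, let $U_t=(\phi_t(x+he_l)-\phi_t(x))/h$. Before time $\tau$, the pair $(X_t,U_t)$ stays within $3\eta$ of $(x_0,e_l)$. It solves an It\^o equation whose coefficients are smooth in $(X,U,h)$, including at $h=0$. In particular, the diffusion coefficient of $U$ is
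\[
\int_0^1(U\cdot\nabla)\sigma(X+ahU)\,da .
\]
As $|h|\le2\eta$, this is close to $\partial_l\sigma(x_0)$. By Lemma~\ref{lem:jet}, some row of $\partial_l\sigma(x_0)$ is independent of the $\rho$ selected rows. We localize around $(x_0,e_l)$ as before and apply Lemma~\ref{lem:dens} to these $\rho+1$ coordinates, with constants uniform in $h$. If both points lie in $Z$, then $|X_t-X_s|\le C\delta$ and $|U_t-U_s|\le C\delta/|h|$. Together with~\eqref{onept}, this gives
\[
\Pb(x\in Z,\ x+he_l\in Z,\ t<\tau\mid\cF_s)\le C\theta^\rho\min\{1,\theta/|h|\}.
\]
The Cauchy--Schwarz inequality, applied to the lengths of the sections of $Z$ in direction $e_l$, shows that
\[
|Z|^2\le\int_B\int_{-1}^1\one_Z(x)\one_Z(x+he_l)\,dh\,dx .
\]
For $\theta\le1$, we conclude that $\E[|Z|^2\one_{t<\tau}\mid\cF_s]\le C\theta^{\rho+1}\log(e/\theta)$. If $\rho\ge2$, this is at most $C\theta^{5/2}$. If $\rho=1$, it is at most $Cj\theta^2$, because $\theta\ge\delta/\sqrt T$. For $\theta>1$, we use $|Z|\le1$.
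\end{proof}

\subsection{Proof of the almost sure bound}

\noindent\textbf{The case $d=1$ or $q=1$.} Choose a coordinate in which $\sigma(x_0)$ has a nonzero row, or in which $b(x_0)$ is nonzero if $r=0$. Let $Y^x_t$ be this coordinate of $\phi_t(x)$, and let $o_x$ be its occupation measure on $[0,\tau)$. If $r\ge1$, the localized form of Lemma~\ref{lem:dens} used for~\eqref{onept} gives
\[
\Pb(|Y^x_t-Y^x_s|\le\delta,\ t<\tau)\le C\delta/\sqrt{t-s}.
\]
If $r=0$, then $Y^x$ is monotone on $[0,\tau)$, with speed bounded below. In both cases,
\[
\Sigma_j(x)=2^j\sum_{i\in\mathbb Z}o_x\big([i\delta,(i+1)\delta)\big)^2
\]
has expectation bounded uniformly in $j$ and $x\in B$. It is nondecreasing in $j$. By monotone convergence, $\sup_j\int_B\Sigma_j(x)\,dx<\infty$ almost surely. By~\eqref{GZ},
\[
\int_0^\tau\!\!\int_0^\tau G_j(\phi_s,\phi_t)\,ds\,dt\le C\int_B(o_x\otimes o_x)\{|y-y'|\le3\sqrt d\,\delta\}\,dx\le C\delta\int_B\Sigma_j(x)\,dx .
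\]
We may therefore take $S_j=I$.

\smallskip
\noindent\textbf{The case $d\ge2$ and $q\ge2$.} In the four cases of Lemma~\ref{lem:coll}, the integral $\int_0^T\beta_j$ is at most a constant times $\delta^{3/2}$, $j\delta^2$, $\delta^2$ and $j^2\delta^2$, respectively. For large $j$, the integral $\int_{1/j}^T\beta_j$ is at most a constant times $\delta^2j^{1/2}$, $\delta^2\log j$, $\delta^{5/2}j^{1/4}$ and $\delta^2j\log j$, respectively. Thus, writing $K_-=K_-(\lambda)$,
\begin{equation}\label{ints}
\int_0^T\beta_j(v)\,dv\le\frac C{K_-},\qquad\int_{1/j}^T\beta_j(v)\,dv\le\frac{Cj^{-3/4}}{K_-}.
\end{equation}

Put $\tilde G(s,t)=G_j(\phi_s,\phi_t)\one_{t<\tau}$ for $s<t$, and let $J$ be either half of $I$. For $s\in J$, let $\chi_s$ be the indicator of the event
\[
\int_{J\cap[s,s+1/j]}\tilde G(s,t)\,dt>\frac{C_0}{K_-}.
\]
By Lemma~\ref{lem:coll}, \eqref{ints} and Markov's inequality, we can fix $C_0$ so that $\bar\chi_s=\E[\chi_s\mid\cF_s]\le1/4$. We take a jointly measurable version of $\bar\chi$. Call $J$ \emph{good at level $j$} if
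\[
\int_J\chi_s\,ds\le\frac{|J|}2\qquad\text{and}\qquad\iint_{s,t\in J,\ t-s>1/j}\tilde G(s,t)\,ds\,dt\le\frac1{K_-}.
\]

The variable $\chi_s$ is $\cF_{s+1/j}$-measurable. So $\chi_s-\bar\chi_s$ and $\chi_{s'}-\bar\chi_{s'}$ are orthogonal, conditionally on $\cF_{\min J}$, whenever $|s-s'|\ge1/j$. The conditional second moment of $\int_J(\chi_s-\bar\chi_s)\,ds$ is therefore at most $2|J|/j$. Hence the first condition fails with conditional probability $\mathcal O(1/j)$. By~\eqref{ints} and Markov's inequality, the second fails with conditional probability $\mathcal O(j^{-3/4})$.

Whether the first half of $I$ is good is determined by the time the second half begins. Both halves thus fail to be good with probability $\mathcal O(j^{-3/2})$, which is summable. Almost surely, for all large $j$, some half is good. Let $J$ be the first good half and set $S_j=\{s\in J:\chi_s=0\}$. Then $|S_j|\ge|I|/4$, and on $\{\tau>\max I\}$ the symmetry of $G_j$ gives
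\[
\int_{S_j}\!\int_{S_j}G_j(\phi_s,\phi_t)\,ds\,dt\le\frac{2(C_0|J|+1)}{K_-}.
\]
For the finitely many levels with no good half, set $S_j=I$.\qed

\end{document}
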